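# An Exact Local Condition for the Central Limit Theorem for Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove a central limit theorem for empirical processes under a condition on the distribution functions of their local oscillations. It strictly extends the weak-$L_2$ bracketing theorem of Andersen, Giné, Ossiander and Zinn, and it applies to triangular arrays. In the i.i.d. case the condition is exact in the following sense. Fix a compact metric space and a tail bound for the oscillation over its balls, subject to monotonicity, continuity and scaling assumptions. The condition is necessary and sufficient for the CLT to hold for all centered pregaussian processes that obey this bound and satisfy $u^2P^*(\|X\|>u)\to0$. We also obtain the corresponding exact form of the Jain–Marcus theorem.

## 1. Introduction

Let $(S,\mathscr S,P)$ be a probability space and let $\mathscr F=\{f_t:t\in T\}$ be a family of measurable functions with finite envelope $F$ and $\sup_t|Pf_t|<\infty$. The class is $P$-Donsker if its empirical process converges in law in $\ell^\infty(T)$ to a Radon Gaussian limit. For this it is necessary that $\mathscr F$ be pregaussian and that $u^2P^*(F>u)\to0$. Giné and Zinn (1984) and Talagrand (1987a) described what else is needed in terms of the random geometry of the sample. Conditions that involve only $P$ are usually of bracketing type, as in Dudley (1978) and Ossiander (1987).

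For a pseudometric $\rho$ on $T$, with closed balls $B(t,\varepsilon)$, put
$$\Delta_{t,\varepsilon}=\sup_{s\in B(t,\varepsilon)}|f_s-f_t|.$$
Andersen, Giné, Ossiander and Zinn (1988), cited below as AGOZ, proved that the two necessary conditions become sufficient if
$$P^*\{\Delta_{t,\varepsilon}>a\}\le(\varepsilon/a)^2\qquad(t\in T,\ \varepsilon,a>0)\tag{1.1}$$
for some $\rho$ dominated by the distance of a Gaussian process with bounded, uniformly continuous paths.

Later work treated non-Gaussian limits (Andersen, Giné and Zinn 1988), maximal inequalities (Pollard 2002; van de Geer and Lederer 2013) and random weights (Varron 2016). The closest estimates known to us are the bracketing theorems in Talagrand (2021). The one for infinitely divisible processes uses truncated moments of the oscillations, and is similar in nature to the case $\theta=1$ of Lemma 2.4 below. These results give sufficient conditions. The theorems of Bednorz and Martynek (2022) and Park and Pham (2024) go in the opposite direction: from a bound on the expected supremum they produce a decomposition or a cover. They do not decide which local bounds imply the CLT.

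That question is the subject of this article. We replace (1.1) by
$$P^*\{\Delta_{t,\varepsilon}>a\}\le\psi(\varepsilon,a)\qquad(t\in T,\ \varepsilon,a>0)\tag{1.2}$$
and determine the pairs $(\rho,\psi)$ for which the CLT follows.

To state the condition, let $\mu$ be a discrete probability measure on $T$, let $\Lambda\ge1$ be an integer, and write
$$h_\mu(t,\varepsilon)=1+\ln\frac1{\mu(B(t,\varepsilon))},\qquad \ln_\Lambda x=\min\{\Lambda,\max(0,\ln x)\}.$$
Let numbers $m_t(\varepsilon,a)\ge0$ be given. A *profile* is a finitely supported sequence $(N_j)_{j\ge\Lambda}$ of nonnegative reals, and its *weight* is $\sum_j2^{-j}N_j$. It is *admissible at $t$* if
$$\sum_{j:N_j>0}N_j\ln_\Lambda\frac{N_j}{m_t(2\varepsilon,2^{-j})}\le h_\mu(t,\varepsilon)\qquad\text{for all }\varepsilon>0,\tag{1.3}$$
where $N_j/0=\infty$. Define
$$W_\Lambda(\rho,m)=\inf_\mu\ \sup_{t\in T}\ \sup\Big\{\sum_j2^{-j}N_j:(N_j)\text{ admissible at }t\Big\}.$$
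With $m^n(\varepsilon,a)=n\psi(\varepsilon,a\sqrt n)$, our condition is
$$\lim_{\Lambda\to\infty}\ \limsup_{n\to\infty}\ W_\Lambda(\rho,m^n)=0.\tag{L}$$

One may think of $N_j$ as a number of sample points at which $f_t$ differs from its approximation by about $2^{-j}\sqrt n$. The left side of (1.3) is the large deviation cost of finding that many points where a ball oscillates, and the right side is the entropy available to pay for it. The cap $\Lambda$ records what is gained from pregaussianness.

We prove three results.

1. Together with the two necessary conditions, (1.2) and (L) imply the CLT. The same holds for triangular arrays (Theorem 4.1). This contains Theorems 4.1 and 4.4 of AGOZ, and it is strictly stronger even under (1.1).

2. Suppose that $(T,\rho)$ is compact metric and that $\psi$ is a *modulus*: it is monotone in each variable, $\psi(0+,a)=0$, and $\psi(z\varepsilon,za)\le\psi(\varepsilon,a)$ for $z\ge1$. If (L) fails, then some pregaussian process with square integrable norm satisfies (1.2) but not the CLT (Theorem 5.1).

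3. For pregaussian processes with $|X(s)-X(t)|\le M\rho(s,t)$ on a compact metric space, and with the necessary tail condition, we find the exact condition on $\rho$ and on a tail bound for $M$ (Theorem 6.1). For $M$ in weak $L_2$ it is the existence of a majorizing measure, without the vanishing condition required by AGOZ. For $M\in L_p$, $p>2$, it is that the metric entropy be $O(\varepsilon^{-2})$. This sharpens the theorem of Jain and Marcus (1975).

The converses concern all processes with a prescribed local behavior, as does Talagrand's (1990) theorem on increment conditions. We do not claim that every Donsker class satisfies (L), and we do not treat the law of the iterated logarithm.

The sufficiency proof does not chain along the brackets. We chain in $L_2$ only, with truncated links, as in Talagrand (1987a) and Mendelson and Zinn (2006). The remainder is bounded by a weighted count of sample points, and a counting lemma shows that these counts form an admissible profile. For the converse, we use a fixed point argument, in the spirit of one due to K. Ball, and pass to an ultrametric skeleton. Both tools are from Mendel and Naor (2013). On the skeleton we realize a profile by percolation, using the second moment method as in Lyons (1992).

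Section 2 contains the preliminary lemmas, Section 3 the basic inequality, and Section 4 the CLT with examples. Section 5 proves the converse and Section 6 treats Lipschitz processes.

Throughout, $\|\cdot\|$ is the supremum norm on $T$ and $\mathcal N(\varepsilon)$ is the covering number of $(T,\rho)$. Stars denote outer measures, observations are coordinates on a product space, and $\xi,\xi_i$ are independent random signs. For a centered Gaussian process $G$ we write $d_G(s,t)=\|G(s)-G(t)\|_{L_2}$, and call $G$ *regular* if it has a version with bounded, $d_G$-uniformly continuous paths. A centered process $X$ is *pregaussian* if the Gaussian process $G_X$ with the same covariance is regular.

Note that $W_\Lambda(\rho,m)$ is nonincreasing in $\Lambda$ and nondecreasing in $m$. A profile remains admissible when its terms are decreased.

## 2. Preliminaries

### (a) Gaussian processes

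We use Talagrand's (1987b) theorem in the form of AGOZ, Theorem 2.5(ii). If $G$ is regular, there are a discrete probability measure $w$ on $T$ and maps $p_r:T\to\operatorname{supp}w$ such that $d_G(t,p_rt)\le2^{-r}$ and, with $c_r(t)=[\ln(e/w\{p_rt\})]^{1/2}$, the quantity $\sup_t\sum_{r\ge k}2^{-r}c_r(t)$ is finite and tends to $0$ as $k\to\infty$. We need this indexed by truncation level instead of radius.

**2.1. Lemma.** *If $G$ is regular, there are maps $\pi_j:T\to\operatorname{supp}w$, $j\ge1$, such that*
$$K_j(t):=j+4^jd_G(t,\pi_jt)^2+\ln(1/w\{\pi_jt\})$$
*satisfies*
$$\beta_q:=\sup_t\sum_{j\ge q}2^{-j}K_j(t)\to0\quad\text{as }q\to\infty.$$
*Each $\pi_q$ has finite range, and $\sup_td_G(t,\pi_qt)\to0$.*

*Proof.* Each $c_r$ is bounded on $T$ and is at least $1$. Hence, for $j$ beyond some $j_0$ independent of $t$, there is a largest $r=r(j,t)$ with $2^rc_r(t)\le2^j$, and $r(j,t)\to\infty$ uniformly in $t$. Put $\pi_jt=p_rt$, and put $\pi_j=p_1$ for $j\le j_0$.

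For $j>j_0$ we have $K_j(t)\le j+2\cdot4^{j-r}$ and $2^j<2^{r+1}c_{r+1}(t)$. Therefore
$$\sum_{j:\,r(j,t)=r}2^{-j}\big(K_j(t)-j\big)\le16\cdot2^{-(r+1)}c_{r+1}(t).$$
Summing over $r$ shows that $\beta_q$ is finite and tends to $0$. The last two assertions follow from $K_q\le2^q\beta_q$. □

### (b) Finite dimensional approximation

For each $n$ let $X_{n1},\dots,X_{nn}$ be independent with laws $P_{ni}$. Suppose that the $f_t$ are integrable for these laws, let $a_n>0$, and put
$$\mathbb Z_n(t)=a_n^{-1}\sum_i\big(f_t(X_{ni})-P_{ni}f_t\big).$$
The following is Theorem 2.9 of AGOZ.

**2.2. Theorem.** *Suppose that the finite dimensional distributions of $\mathbb Z_n$ converge. Suppose that there are maps $\pi_q:T\to T$ with finite range such that, for every $\delta>0$,*
$$\lim_q\limsup_n\Pr{}^*\Big\{\sup_t\Big|\sum_i\xi_i(f_t-f_{\pi_qt})(X_{ni})\Big|>\delta a_n\Big\}=0\tag{2.1}$$
*and $\lim_q\limsup_n\sup_t\Pr\{|\mathbb Z_n(t)-\mathbb Z_n(\pi_qt)|>\delta\}=0$. Then $\mathbb Z_n$ converges in law in $\ell^\infty(T)$ to a Radon limit.*

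### (c) A counting lemma

Let $X_1,\dots,X_n$ be independent, and let $\nu$ be the sum of their laws. Let $\mu,w$ be discrete probability measures on $T$. For $s\in\operatorname{supp}\mu$, $g\in\operatorname{supp}w$ and $j\ge1$, let $E(s,g,j,\varepsilon)$, $\varepsilon>0$, be subsets of $S$ that depend monotonically on $\varepsilon$. The next lemma takes the place of Lemma 2.16 of AGOZ.

**2.3. Lemma.** *Let $q\ge1$. Outside an event of probability at most $4e^{-q}$, the following holds simultaneously for all choices of a set $B\subset T$, a finite set $J$ of integers larger than $q$, points $g_j\in\operatorname{supp}w$, integers $\theta_j\ge1$ and disjoint sets $I_j\subset\{1,\dots,n\}$ $(j\in J)$.*

*Suppose that $|I_j|\ge4(j+\ln(1/w\{g_j\}))$ for $j\in J$. Suppose also that, for each $s\in B\cap\operatorname{supp}\mu$ and $j\in J$, some set $E(s,g_j,j,\varepsilon)$ contains all $X_i$, $i\in I_j$, and has $\nu^*$-measure at most $|I_j|e^{-\theta_j-1}$. Then*
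$$\sum_{j\in J}\theta_j|I_j|\le4\ln(1/\mu(B)).$$

*Proof.* Outer measure is continuous along increasing sequences. So the union of those $E(s,g,j,\varepsilon)$ whose outer measure is at most $v$ lies in a measurable set $U(s,g,j,v)$ of measure at most $v$.

A *code* $\mathbf c$ consists of a nonempty finite set $J$ of integers larger than $q$ and triples $(g_j,\theta_j,n_j)_{j\in J}$, with $g_j\in\operatorname{supp}w$ and $\theta_j,n_j$ positive integers. Put $v_j=n_je^{-\theta_j-1}$. Let $A(s,\mathbf c)$ be the event that there are disjoint sets $I_j$ of sizes $n_j$ with $X_i\in U(s,g_j,j,v_j)$ for $i\in I_j$. By independence,
$$\Pr A(s,\mathbf c)\le\prod_j\frac{v_j^{n_j}}{n_j!}\le\exp\Big(-\sum_j\theta_jn_j\Big).$$
Define
$$Z=\sum_{s,\mathbf c}\mu\{s\}\,1_{A(s,\mathbf c)}\prod_{j\in J}w\{g_j\}e^{-j}e^{\theta_jn_j/2}.$$
Since $\sum_{\theta,k\ge1}e^{-\theta k/2}\le4$, we have
$$EZ\le\prod_{j>q}(1+4e^{-j})-1\le4e^{-q}.$$

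We work on the event $\{Z\le1\}$. Under the hypotheses, $A(s,\mathbf c)$ occurs for all $s\in B\cap\operatorname{supp}\mu$, with $n_j=|I_j|$. Hence
$$\sum_j\big(\theta_jn_j/2-j-\ln(1/w\{g_j\})\big)\le\ln(1/\mu(B)),$$
and each summand is at least $\theta_jn_j/4$. □

### (d) A test for condition (L)

**2.4. Lemma.** *For every discrete probability measure $\mu$,*
$$W_\Lambda(\rho,m)\le\sup_t\sum_{j\ge\Lambda}2^{-j}\inf_{\varepsilon>0,\ 0<\theta\le\Lambda}\max\big\{e^\theta m_t(2\varepsilon,2^{-j}),\ h_\mu(t,\varepsilon)/\theta\big\}.$$

*Proof.* If $N_j>e^\theta m_t(2\varepsilon,2^{-j})$, then (1.3) gives $\theta N_j\le h_\mu(t,\varepsilon)$. □

## 3. The Basic Inequality

Let $X_1,\dots,X_n$ and $\nu$ be as in Section 2(c). Assume that
$$\int(f_s-f_t)^2\,d\nu\le d_G(s,t)^2$$
for a regular $G$, and use the notation of Lemma 2.1. Fix $q\ge1$ and put
$$\sigma_t(x)=\min\{j>q:|f_t-f_{\pi_jt}|(x)>2^{-j}\},\qquad I_j(t)=\{i:\sigma_t(X_i)=j\},$$
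with $\min\emptyset=\infty$.

**3.1. Proposition.** *Outside an event of probability at most $2e^{-q}+\nu^*\{F>2^{-q-1}\}$, we have for all $t$*
$$\Big|\sum_i\xi_i(f_t-f_{\pi_qt})(X_i)\Big|\le12\beta_q+8\sum_{j>q}2^{-j}|I_j(t)|.$$

*Proof.* For $j>q$ let $D_{j,t}$ equal $f_{\pi_jt}-f_{\pi_{j-1}t}$ where this difference is at most $3\cdot2^{-j}$ in absolute value, and $0$ elsewhere. At a point where $F\le2^{-q-1}$, no link with $j<\sigma_t$ is truncated. At such a point, therefore,
$$\Big|f_t-f_{\pi_qt}-\sum_{j>q}D_{j,t}\Big|\le2\cdot2^{-\sigma_t}+\sum_{j\ge\sigma_t}3\cdot2^{-j}=8\cdot2^{-\sigma_t}.\tag{3.1}$$
This includes the case $\sigma_t=\infty$.

The function $D_{j,t}$ depends only on $j$ and $(g,g')=(\pi_jt,\pi_{j-1}t)$. Put $y=j+\ln(1/w\{g\})+\ln(1/w\{g'\})$. By Bernstein's inequality,
$$\Big|\sum_i\xi_iD_{j,t}(X_i)\Big|\le\sqrt{2y}\,d_G(g,g')+3\cdot2^{-j}y$$
except with probability $2e^{-y}$. These probabilities sum over $j>q$, $g$ and $g'$ to at most $2e^{-q}$.

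With $K=K_j(t)+K_{j-1}(t)$ we have $y\le K$ and $d_G(g,g')\le3\cdot2^{-j}\sqrt K$. So the right side is at most $8\cdot2^{-j}K$, and its sum over $j>q$ is at most $12\beta_q$. Combine this with (3.1). □

**3.2. Theorem.** *Let $\rho$ be any pseudometric on $T$, and let $m_t(\varepsilon,a)\ge\nu^*\{\Delta_{t,\varepsilon}>a\}$. Then for all integers $q\ge\Lambda\ge1$,*
$$\Pr{}^*\Big\{\sup_t\Big|\sum_i\xi_i(f_t-f_{\pi_qt})(X_i)\Big|>256\big(W_\Lambda(\rho,m)+e^\Lambda\beta_q\big)\Big\}\le6e^{-q}+\nu^*\{F>2^{-q-1}\}.$$

*Proof.* We may assume $W_\Lambda(\rho,m)<\infty$. Choose $\mu$ for which all admissible profiles have weight at most $W:=W_\Lambda(\rho,m)+e^\Lambda\beta_q/4$. Apply Lemma 2.3 to the sets
$$E(s,g,j,\varepsilon)=\{x:|f_{s'}(x)-f_g(x)|>2^{-j}\text{ for some }s'\in B(s,\varepsilon)\},$$
and work outside its exceptional event and that of Proposition 3.1.

Fix $t$, and let $J$ be the finite set of $j>q$ for which $|I_j(t)|\ge8e^{\Lambda+1}K_j(t)$. Define a profile by $N_{j+1}=|I_j(t)|/16$ for $j\in J$, all other terms being zero. We claim that it is admissible at $t$.

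Fix $\varepsilon>0$ and put
$$m_j=m_t(2\varepsilon,2^{-j-1}),\qquad\theta_j=\lceil\ln_\Lambda(N_{j+1}/m_j)\rceil.$$
Only those $j\in J$ with $\theta_j\ge1$ contribute to (1.3), so we consider only these.

If $s\in B(t,\varepsilon)$, then $t\in B(s,\varepsilon)\subset B(t,2\varepsilon)$. Hence
$$\{\sigma_t=j\}\subset E(s,\pi_jt,j,\varepsilon)\subset\{\Delta_{t,2\varepsilon}>2^{-j-1}\}\cup\{|f_t-f_{\pi_jt}|>2^{-j-1}\}.$$
By Chebyshev's inequality, the middle set has outer measure at most
$$m_j+4K_j(t)\le\tfrac1{16}|I_j(t)|e^{1-\theta_j}+\tfrac12|I_j(t)|e^{-\Lambda-1}\le|I_j(t)|e^{-\theta_j-1}.$$
Lemma 2.3, with $B=B(t,\varepsilon)$, gives $\sum_j\theta_jN_{j+1}\le h_\mu(t,\varepsilon)/4$. This proves the claim.

It follows that $\sum_{j\in J}2^{-j}|I_j(t)|\le32W$. The levels outside $J$ contribute at most $8e^{\Lambda+1}\beta_q$. Proposition 3.1 now bounds the sum in the statement by
$$12\beta_q+64e^{\Lambda+1}\beta_q+256W\le256\big(W_\Lambda(\rho,m)+e^\Lambda\beta_q\big).\qquad\square$$

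## 4. The Central Limit Theorem

### (a) Triangular arrays

We use the notation of Section 2(b) and put $\nu_n=\sum_iP_{ni}$.

**4.1. Theorem.** *Assume the following.*

(i) *The finite dimensional distributions of $\mathbb Z_n$ converge.*

(ii) *$\nu_n^*\{F>\delta a_n\}\to0$ for every $\delta>0$.*

(iii) *For some regular $G$, we have $a_n^{-2}\int(f_s-f_t)^2d\nu_n\le d_G(s,t)^2$ for all $n,s,t$.*

(iv) *There are pseudometrics $\rho_n$ on $T$, with oscillations $\Delta^n_{t,\varepsilon}$, such that the numbers $m^n_t(\varepsilon,a)=\nu_n^*\{\Delta^n_{t,\varepsilon}>aa_n\}$ satisfy*
$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}W_\Lambda(\rho_n,m^n)=0.$$

*Then $\mathbb Z_n$ converges in law in $\ell^\infty(T)$ to a Radon Gaussian limit.*

*Proof.* We apply Theorem 2.2 with the maps of Lemma 2.1. Its last hypothesis follows from (iii) and Chebyshev's inequality.

Given $\delta>0$, choose $\Lambda$ with $\limsup_nW_\Lambda(\rho_n,m^n)<\delta/512$. For all large $q$ we have $e^\Lambda\beta_q<\delta/512$. Theorem 3.2, applied to the functions $f_t/a_n$, and (ii) then bound the upper limit in (2.1) by $6e^{-q}$. So (2.1) holds. The limit is Gaussian by (ii). □

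### (b) Identically distributed observations

**4.2. Theorem.** *Let $\mathscr F\subset\mathscr L_2(P)$ be pregaussian, with $\sup_t|Pf_t|<\infty$ and $u^2P^*(F>u)\to0$. If (1.2) and (L) hold for some pseudometric $\rho$ and some function $\psi$, then $\mathscr F$ is $P$-Donsker.*

*Proof.* Take $a_n=\sqrt n$ in Theorem 4.1. For (iii), add $\gamma Pf_t$ to the limiting Gaussian process, where $\gamma$ is an independent standard normal variable. □

**4.3. Remark.** *The theorems of AGOZ.* Their local hypothesis is $m^n_t(\varepsilon,a)\le(\varepsilon/a)^2$, with $\rho_n=\rho\le d_G$ for some regular $G$. In Lemma 2.4 take $\mu=w$, $\theta=1$ and $\varepsilon=\max\{d_G(t,\pi_jt),2^{-j}\}$. The maximum there is then at most $4eK_j(t)$, so $W_\Lambda(\rho,m^n)\le11\beta_\Lambda\to0$. Thus Theorems 4.1 and 4.2 contain their Theorems 4.1 and 4.4.

**4.4. Example.** *Random variables in $c_0$.* Let $X=(X_k)_{k\ge3}$ be centered and pregaussian. Put $r_k=(\ln k)^{-1/2}$ and suppose that
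$$P\{\sup_{i\ge k}|X_i|>a\}\le C(r_k/a)^2\qquad(k\ge3,\ a>0).$$
Then $X$ satisfies the CLT. Example 4.7 of AGOZ requires $C$ to be replaced by a sequence tending to $0$.

The tail condition on $\|X\|$ holds because $r_k\to0$ and each $X_k$ is square integrable. Adjoin a point $\infty$ with $X_\infty=r_\infty=0$, and put $\rho(k,k')=\max(r_k,r_{k'})$ for $k\ne k'$. Then (1.1) holds up to a constant, and $\Delta_{k,\varepsilon}=0$ for $\varepsilon<r_k$.

Take $\mu\{\infty\}=1/2$ and $\mu\{k\}$ proportional to $k^{-2}$. In Lemma 2.4 use either $(\varepsilon,\theta)=(r_k,1)$ or $(\varepsilon,\theta)=(r_k/3,\Lambda)$. The sum at the point $k$ is at most
$$C'\sum_{j\ge\Lambda}2^{-j}\min\Big\{1+4^jr_k^2,\ \frac1{\Lambda r_k^2}\Big\}\le C''\Lambda^{-1/2}.$$
At $\infty$ it is $O(2^{-\Lambda})$. So Theorem 4.1 applies.

For some of these variables, no choice of Gaussian distance satisfies the hypothesis of AGOZ. Let the $X_k$ be independent and symmetric, with $|X_k|=r_k$ with probability $r_k^2$, and $X_k=0$ otherwise. Let $G$ be regular and put $\varepsilon=r_{2k}/4$. By Sudakov's theorem, $k^{o(1)}$ balls of $d_G$-radius $\varepsilon$ cover the index set. One of them therefore contains at least $\sqrt k$ indices from $[k,2k]$. On that ball $\Delta\ge2\varepsilon$ with probability tending to one, which contradicts (1.1).

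**4.5. Example.** *Weak-$L_p$ brackets, $p>2$.* If $\psi(\varepsilon,a)=\min\{1,(\varepsilon/a)^p\}$, then (L) holds as soon as $\varepsilon^2\ln\mathcal N(\varepsilon)\to0$. No entropy integral is needed.

Let $\mu$ be the mixture, with weights $2^{-i}$, of the uniform measures on minimal $2^{-i}$-nets. For every $\eta>0$ we have $h_\mu(t,\varepsilon)\le C_\eta+\eta\varepsilon^{-2}$. In Lemma 2.4 take $\theta=1$. At the level $a=2^{-j}$, choose either $\varepsilon\ge\operatorname{diam}T$ or the solution of $n(\varepsilon/a\sqrt n)^p=\eta\varepsilon^{-2}$. Since $2p/(p+2)>1$, this gives
$$W_\Lambda(\rho,m^n)\le C_\eta2^{1-\Lambda}+C_p\sum_j2^{-j}n\min\Big\{1,\Big(\frac{\sqrt\eta}{2^{-j}n}\Big)^{2p/(p+2)}\Big\}\le C_\eta2^{1-\Lambda}+C_p'\sqrt\eta.$$

## 5. Necessity of the Condition

A *modulus* is a function $\psi:(0,\infty)^2\to[0,1]$ that is nondecreasing in $\varepsilon$, nonincreasing in $a$, and satisfies
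$$\lim_{\varepsilon\to0}\psi(\varepsilon,a)=0,\qquad\psi(z\varepsilon,za)\le\psi(\varepsilon,a)\quad(z\ge1).\tag{5.1}$$
We set $\psi(0,a)=0$. Examples are $\min\{1,(\varepsilon/a)^p\}$ for any $p>0$, and $P(\varepsilon M>a)$ for any finite $M\ge0$. The minimum of a modulus and a tail bound depending only on $a$ is again a modulus. For a process $X$ we write $\Delta_{t,\varepsilon}(X)=\sup_{s\in B(t,\varepsilon)}|X(s)-X(t)|$.

**5.1. Theorem.** *Let $(T,\rho)$ be a compact metric space, $\psi$ a modulus, and $m^n(\varepsilon,a)=n\psi(\varepsilon,a\sqrt n)$. The following are equivalent.*

(a) *Condition (L) holds.*

(b) *The CLT in $\ell^\infty(T)$ holds for every sample bounded, centered, pregaussian process $X$ such that $u^2P^*(\|X\|>u)\to0$ and*
$$P^*\{\Delta_{t,\varepsilon}(X)>a\}\le\psi(\varepsilon,a)\qquad\text{for all }t,\varepsilon,a.$$

*If (a) fails, a counterexample to (b) can be chosen symmetric and sample continuous, with $E\|X\|^2<\infty$.*

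We use the following case of Theorem 1.1 of Mendel and Naor (2013). There is a universal $D\ge1$ with this property. For every probability measure $\mu$ on a finite metric space, there are a subset $T_1$, an ultrametric $u$ on $T_1$ with $\rho\le u\le D\rho$, and a probability measure $\lambda$ with support $T_1$, such that
$$\lambda(B(t,\varepsilon))\le\mu(B(t,D\varepsilon))^{1/2}\qquad\text{for all }t\text{ and all }\varepsilon\ge0.\tag{5.2}$$

Put $C_0=64eD^2$. The main step is a construction for a single sample size. Its part (iv) is needed only in Section 6.

**5.2. Proposition.** *Let $0<c\le1$ and $\eta>0$. There is $\Lambda_0$, depending only on $c$, $\eta$ and $\mathcal N(\eta)$, with the following property. Suppose that $\psi$ is a modulus, $\Lambda\ge\Lambda_0$, and $W_\Lambda(\rho,m^n)>c$ for some $n$. Then there are a finite set $A\subset T$ of diameter at most $2\eta$ and a symmetric $C(T)$-valued random variable $Y$, taking finitely many values, such that:*

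(i) *$P\{\Delta_{t,\varepsilon}(Y)>a\}\le\psi(\varepsilon,a/C_0)$ for all $t,\varepsilon,a$;*

(ii) *$E\|G_Y\|+(E\|Y\|^2)^{1/2}\le\eta$;*

(iii) *independent copies $Y_i$ of $Y$ satisfy*
$$P\Big\{\max_{t\in A}n^{-1/2}\sum_{i\le n}Y_i(t)\ge c/6400\Big\}\ge3/4;$$

(iv) *if $\psi(\varepsilon,a)=e^{-\Lambda}P(\varepsilon M_0>a)$ for a random variable $M_0\ge0$, then $P\{\operatorname{Lip}(Y)>C_0a\}\le P(M_0>a)$ for all $a>0$.*

*Proof.* Write $m=m^n$. We take $\Lambda$ large whenever this is needed. The index $l$ ranges over the integers with $l\ge\Lambda/2$ and $2^l\le en$.

*Step 1: a measure that is bad at every point of its support.* Let $\mathscr X$ be the finite set of sequences $x=(x_l)$ such that
$$x_l\in\{0\}\cup\{2^{-j}:l\le j\le2l\},\qquad c/8\le\sum_l2^lx_l\le1.$$
For $\varepsilon\ge0$ put
$$R(x,\varepsilon)=\sum_{l:x_l>0}2^l\ln_\Lambda\frac{2^l}{m(\varepsilon,x_l)}.$$

For every $\mu$ there is a profile of weight exactly $c$ that is admissible at some $t$. Taking $\varepsilon\ge\operatorname{diam}T$ in (1.3) shows that $N_j\le en$. Round each nonzero $N_j$ down to a power of $2$, and discard the resulting terms that are smaller than $2^{j/2}$. For large $\Lambda$ the remaining weight is at least $c/4$.

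For each $l$, let $x_l=2^{-j}$, where $j$ is the first remaining index whose term equals $2^l$; let $x_l=0$ if there is none. This loses at most half of the weight. Thus $x\in\mathscr X$, and $R(x,2\varepsilon)\le h_\mu(t,\varepsilon)$ for all $\varepsilon>0$.

Choose $\varepsilon_0>0$ with $m(4\varepsilon_0,(en)^{-2})\le e^{-\Lambda}$. Then $R(x,\cdot)$ is constant on $[0,4\varepsilon_0]$ for every $x\in\mathscr X$. Let $T_0$ be a finite $\varepsilon_0$-net. Moving $t$ to a nearest point of $T_0$, we find that for every $\mu$ on $T_0$ there are $t\in T_0$ and $x\in\mathscr X$ with
$$\mu(B(t,\varepsilon))\le\exp\big(1-R(x,4\varepsilon)\big)\qquad\text{for all }\varepsilon\ge0.\tag{5.3}$$
Indeed, for $\varepsilon\ge\varepsilon_0$ the new ball lies in the old ball of radius $2\varepsilon$. The case $\varepsilon<\varepsilon_0$ follows from the case $\varepsilon=\varepsilon_0$.

Let $\mathscr C_t$ be the set of probability measures on $T_0$ that satisfy (5.3) at $t$ for some $x\in\mathscr X$. These sets are closed and cover the simplex. Associate with $\mu$ the set of probability measures carried by $\{t:\mu\in\mathscr C_t\}$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem there is a $\mu$ for which (5.3) holds at every $t\in\operatorname{supp}\mu$, with some $x=x(t)\in\mathscr X$.

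*Step 2: passage to a tree.* Condition $\mu$ on a ball of radius $\eta$ whose measure is at least $1/\mathcal N(\eta)$. Apply (5.2) to the conditional measure on its support. For a $u$-ball $B\subset T_1$ put $H(B)=\ln(1/\lambda(B))$. If $1+\ln\mathcal N(\eta)\le2^{\Lambda/2}$, then (5.2) and (5.3) give
$$R(x(t),4D\varepsilon)\le2^{\Lambda/2}+2H(B_u(t,\varepsilon))\qquad(t\in T_1,\ \varepsilon\ge0).\tag{5.4}$$

For $k\ge\Lambda/2$ let $\mathscr P_k$ be the family of maximal $u$-balls with $H\ge2^k$. Its members are disjoint, and they cover $t$ exactly when $H(\{t\})\ge2^k$. In that case $P_k(t)$ denotes the member containing $t$.

We modify the measure once for each $l$. Within each member of $\mathscr P_l$, we condition on a most likely value of $x_l$ and keep the total mass of that member unchanged. This multiplies the mass of any point by at most $l+2$. It does not change the mass of a ball with $H(B)<2^l$. Since $\ln(l+2)\le2^l/4$, the final measure $\lambda'$ satisfies
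$$\lambda'(B)\le e^{-H(B)/2}\qquad\text{for every }u\text{-ball }B.$$
Let $A=\operatorname{supp}\lambda'$. By construction, $x_l$ is constant on $P\cap A$ for every $P\in\mathscr P_l$.

Finally, collect the members of $\mathscr P_k$ greedily into at most $e^{2^k/2}+1$ groups, each of $\lambda'$-mass at most $2e^{-2^k/2}$. Let $\Gamma_k(t)$ be the group containing $P_k(t)$.

*Step 3: definition of $Y$ on $A$.* For $P\in\mathscr P_k$ meeting $A$, let
$$r_k(P)=\min\{\varepsilon\ge0:H(B_u(s,\varepsilon))<2^{k+1}\text{ for some }s\in P\cap A\}.$$
Put $\ell=\lceil\log_2\Lambda\rceil$. For $t\in A$ covered by $\mathscr P_k$, and for $l\le k$ with $x_l(t)>0$, define
$$\theta_{l,k}(t)=\Big\lfloor\ln_\Lambda\frac{2^l}{m\big(4Dr_k(P_k(t)),x_l(t)\big)}\Big\rfloor\quad(k\ne l+\ell),\qquad\theta_{l,l+\ell}(t)=\Lambda.$$
These integers depend on $t$ only through $P_k(t)$. Apply (5.4) at a point $s$ attaining $r_k(P_k(t))$. Since $2^{k-\ell}\Lambda\le2^k$, we obtain
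$$\sum_l2^l\theta_{l,k}(t)\le6\cdot2^k.\tag{5.5}$$

Suppose that $x_l(t)>0$. Then (5.4) with $\varepsilon=0$ shows that $t$ is covered by $\mathscr P_l$. If $t$ is covered by $\mathscr P_k$ but not by $\mathscr P_{k+1}$, then $r_k(P_k(t))=0$, and so $\theta_{l,k}(t)=\Lambda$. Thus there is a first $k=\kappa_l(t)\in[l,l+\ell]$ with $\theta_{l,k}(t)=\Lambda$.

Take independent variables $U_{k,\Gamma}$, uniform on $[0,1]$, one for each $k$ and each group $\Gamma$. Call $t$ *$l$-open* if $x_l(t)>0$ and
$$U_{k,\Gamma_k(t)}\le e^{-2\theta_{l,k}(t)}\qquad\text{for }l\le k\le\kappa_l(t).$$
This event, denoted $O_l(t)$, has probability at most $e^{-2\Lambda}$.

Let $\alpha=1/100$. Independently, choose a sign $\xi$ and a *type*, which equals $l$ with probability $\alpha2^l/n$. These probabilities sum to at most $2e\alpha<1$. On type $l$ put
$$Y(t)=\xi\sqrt n\,x_l(t)\,1_{O_l(t)}\qquad(t\in A).$$
With the remaining probability put $Y=0$.

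*Step 4: oscillations.* Fix a type $l$ and a ball $B=B_u(t,\varepsilon)$, where $t\in A$ and $x_l(t)>0$. Put $m_0=m(4D\varepsilon,x_l(t))$. We claim that
$$P\{Y\text{ is not constant on }B\cap A\mid\text{type }l\}\le\min\{1,(e^3m_0/2^l)^2\},\tag{5.6}$$
and that $Y$ is constant on $B\cap A$ if $m_0\le e^{-\Lambda}2^l$.

If $H(B)<2^l$, then (5.4) gives $m_0\ge e^{-3}2^l$, and both assertions are trivial.

Otherwise $2^k\le H(B)<2^{k+1}$ for some $k\ge l$. Then $B\subset P_k(t)$ and $r_k(P_k(t))\le\varepsilon$. The quantities $x_l$, $\Gamma_{k'}$ and $\theta_{l,k'}$, for $l\le k'\le k$, are constant on $B\cap A$. If $\kappa_l(t)\le k$, it follows that $Y$ is constant there. If $\kappa_l(t)>k$, then $\theta:=\theta_{l,k}(t)\le\Lambda-1$ and $m_0>2^le^{-\theta-1}$. In this case $Y$ vanishes on $B\cap A$ unless $U_{k,\Gamma_k(t)}\le e^{-2\theta}$. The claim follows.

On type $l$, the oscillation of $Y$ over $B\cap A$ can exceed $a\sqrt n$ only if $x_l>a$ at some point of $B\cap A$. That point may be taken as the center of $B$. Since $\sum_l2^l\min\{1,(y/2^l)^2\}\le4y$, (5.6) gives
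$$P\{\operatorname{osc}_{B\cap A}Y>a\sqrt n\}\le4\alpha e^3m(4D\varepsilon,a)/n\le\psi(4D\varepsilon,a\sqrt n)\tag{5.7}$$
for every $u$-ball $B$ of radius $\varepsilon$.

*Step 5: second moments.* Since $x_l\le2^{-l}$,
$$E\max_A|Y|^2\le\alpha\sum_l2^{-l}\le2^{-\Lambda/2}.$$
On $A$ we may write
$$G_Y(t)=\sum_l(\alpha2^l)^{1/2}x_l(t)\,g_l(O_l(t)),$$
where the $g_l$ are independent centered Gaussian processes with $Eg_l(O)g_l(O')=P(O\cap O')$.

A nonempty event $O_l(t)$ is determined by the pairs $(\Gamma_k(t),\theta_{l,k}(t))$ for $l\le k\le\kappa_l(t)$. So, for large $\Lambda$, the number of distinct events $O_l(t)$ is at most
$$\prod_{k=l}^{l+\ell}\big[1+(\Lambda+1)(e^{2^k/2}+1)\big]\le\exp(4\Lambda2^l).$$
Each $g_l(O_l(t))$ has variance at most $e^{-2\Lambda}$. A union bound therefore gives
$$E\max_{l,t}\frac{|g_l(O_l(t))|}{(\Lambda2^l)^{1/2}}\le Ce^{-\Lambda}$$
with a universal $C$. As $\sum_l2^lx_l(t)\le1$, we get $E\max_A|G_Y|\le C\sqrt\Lambda\,e^{-\Lambda}$. This proves (ii) on $A$.

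*Step 6: the lower bound.* Among $n$ independent copies of $Y$, let $n_l^\pm$ count those of type $l$ and sign $\pm$. These counts are binomial with mean $\alpha2^{l-1}$. By Chebyshev's inequality, with probability $1-O(2^{-\Lambda/2})$ all of them lie in their respective intervals $[\alpha2^l/4,\alpha2^l]$. Condition on types and signs for which this holds.

For $t\in A$, let $\Omega_t$ be the event that, for every $l$ with $x_l(t)>0$, the point $t$ is $l$-open in every copy of type $l$ and positive sign. Consider the ratio $P(\Omega_s\cap\Omega_t)/[P(\Omega_s)P(\Omega_t)]$. A uniform variable tested by both $s$ and $t$ contributes to it a factor of at most $e^{2\theta_{l,k}(t)}$, and the other variables contribute $1$.

The ratio thus equals $1$ if $s$ and $t$ share no group. Otherwise let $k^*$ be the largest $k$ with $\Gamma_k(s)=\Gamma_k(t)$. By (5.5), the ratio is at most
$$\exp\Big(12\alpha\sum_{k\le k^*}2^k\Big)\le\exp(2^{k^*}/4).$$
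Consequently $Z=\sum_t\lambda'\{t\}1_{\Omega_t}/P(\Omega_t)$ satisfies
$$EZ=1,\qquad EZ^2\le1+2\sum_{k\ge\Lambda/2}e^{-2^k/2}e^{2^k/4}.$$
So $P(Z>0)\ge1/EZ^2$, which tends to $1$ as $\Lambda\to\infty$.

On $\{Z>0\}$ choose a point $t$ for which $\Omega_t$ occurs, using only the copies of positive sign. These copies contribute
$$\sum_ln_l^+x_l(t)\ge\alpha c/32$$
to $n^{-1/2}\sum_iY_i(t)$. The copies of negative sign are independent of the choice of $t$. The conditional expectation of the absolute value of their contribution is at most $\alpha e^{-2\Lambda}$. Markov's inequality gives (iii) for large $\Lambda$.

*Step 7: extension to $T$.* For $t\in T$ let $d(t)=\rho(t,A)$, and let $\bar t$ be a nearest point of $A$. For $s\in A$ let $[s]_r$ be the first point of $B_u(s,r)\cap A$ in a fixed ordering of $A$. For $t\notin A$ define
$$Y(t)=\int_{4Dd(t)}^{4eDd(t)}Y([\bar t\,]_r)\,\frac{dr}r.$$
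This is a deterministic convex combination of the values on $A$. Hence (ii) and (iii) are preserved.

Fix $t\in T$ and $\varepsilon>0$. Write $d=d(t)$ and $V=B_u(\bar t,4eD(d+\varepsilon))\cap A$. We claim that
$$\Delta_{t,\varepsilon}(Y)\le\frac{4\varepsilon}{d+\varepsilon}\operatorname{osc}_VY.\tag{5.8}$$
For $s\in B(t,\varepsilon)$ we have $u(\bar s,\bar t)\le2D(d+\varepsilon)$. So both $Y(s)$ and $Y(t)$ are averages of values on $V$, which proves (5.8) when $\varepsilon>d/3$.

If $\varepsilon\le d/3$, then $[\bar s]_r=[\bar t\,]_r$ throughout both ranges of integration. In the variable $\ln r$, these ranges are intervals of length one, shifted by $|\ln(d(s)/d)|\le2\varepsilon/(d+\varepsilon)$. This proves (5.8) in the remaining case.

Since $A$ is finite, (5.8) shows that $Y$ is sample continuous. By (5.7), (5.8) and (5.1),
$$P\{\Delta_{t,\varepsilon}(Y)>a\}\le\psi\Big(16eD^2(d+\varepsilon),\ \frac{a(d+\varepsilon)}{4\varepsilon}\Big)\le\psi(\varepsilon,a/C_0).$$
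This is (i).

For (iv), put $Q(v)=\inf\{a\ge0:P(M_0>a)\le v\}$. Suppose that, on type $l$, we have $Y(s)\ne Y(t)$ for some $s,t\in A$ with $x_l(t)\ge x_l(s)$. The second assertion of Step 4 gives
$$P\{4Du(s,t)M_0>\sqrt n\,x_l(t)\}>2^l/n.$$
Hence
$$|Y(s)-Y(t)|\le\sqrt n\,x_l(t)\le4Du(s,t)Q(2^l/n).$$
By (5.8), $\operatorname{Lip}(Y)\le C_0Q(2^l/n)$ on type $l$. The types with $Q(2^l/n)>a$ satisfy $2^l/n<P(M_0>a)$, so their total probability is at most $2\alpha P(M_0>a)$. □

*Proof of Theorem 5.1.* Theorem 4.2 shows that (a) implies (b).

Suppose that (a) fails. There is $c\in(0,1]$ such that, for every $\Lambda$, we have $W_\Lambda(\rho,m^n)>c$ for infinitely many $n$. Proposition 5.2 provides $Y_r$, $A_r$ and $n_r\to\infty$, with $\eta=2^{-r}$. Passing to a subsequence, we may assume that the sets $A_r$ converge to a point $t_0$. Since $EY_r(t_0)^2\to0$, we may also assume that, for all $r$,
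$$P\Big\{\max_{s\in A_r}n_r^{-1/2}\sum_{i\le n_r}\big(Y_{r,i}(s)-Y_{r,i}(t_0)\big)\ge c/12800\Big\}\ge\frac12.\tag{5.9}$$

Choose $\varphi_r:[0,\infty)\to[0,1]$ equal to $1$ on $\{\rho(s,t_0):s\in A_r\setminus\{t_0\}\}$ and supported in an interval $[b_r^-,b_r^+]\subset(0,\infty)$ with $b_r^+\to0$. We can do this so that
$$|\varphi_r(v)-\varphi_r(v')|\le|\ln(v/v')|.$$
After taking another subsequence, $b_{r+1}^+<b_r^-/3$. Put
$$Z_r(t)=\varphi_r(\rho(t,t_0))\big(Y_r(t)-Y_r(t_0)\big).$$

Realize the $Y_r$ on one probability space in such a way that all the norms $\|Z_r\|$ are nonincreasing functions of a single uniform variable. With independent signs $\xi_r$, set
$$X=\sum_r\xi_rZ_r.$$
By (ii), this series converges in $C(T)$ and $E\|X\|^2<\infty$. The covariance of $X$ is that of a sum of independent copies of the $G_{Z_r}$, and this sum also converges in $C(T)$. Thus $X$ is symmetric and pregaussian.

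On $A_r$, the process $X$ has the law of $Y_r-Y_r(t_0)$. Moreover $X(t_0)=0$ and $\max_{s\in A_r}EX(s)^2\to0$. So (5.9) contradicts asymptotic equicontinuity for the $L_2$ distance, which is necessary for the CLT (van der Vaart and Wellner 1996, Example 1.5.10).

It remains to check the local bound. Let $v=\rho(t,t_0)$. If $\varepsilon\le v/2$, at most one $Z_r$ is nonzero on $B(t,\varepsilon)$, and
$$\Delta_{t,\varepsilon}(X)\le\Delta_{t,\varepsilon}(Y_r)+(2\varepsilon/v)\Delta_{t,v}(Y_r).$$
If $\varepsilon>v/2$, then $B(t,\varepsilon)\subset B(t_0,3\varepsilon)$. Let $r_0$ be the first index with $b_{r_0}^-\le3\varepsilon$. The $Z_r$ have disjoint supports, so
$$\Delta_{t,\varepsilon}(X)\le2\max\Big\{\Delta_{t_0,3\varepsilon}(Y_{r_0}),\ \sup_{r>r_0}\|Z_r\|\Big\}.$$
For $r>r_0$ we have $\|Z_r\|\le\Delta_{t_0,\varepsilon}(Y_r)$. By the choice of coupling,
$$P\{\sup_{r>r_0}\|Z_r\|>a\}=\sup_{r>r_0}P\{\|Z_r\|>a\}.$$
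In both cases, (i) and (5.1) yield
$$P\{\Delta_{t,\varepsilon}(X)>a\}\le2\psi(\varepsilon,a/(6C_0)).$$

Let $\zeta$ be an independent Bernoulli variable with parameter $1/2$. Then $\zeta X/(6C_0)$ satisfies all the hypotheses in (b). It cannot satisfy the CLT, since otherwise $X=\zeta X+(1-\zeta)X$ would satisfy it too. □

## 6. Lipschitz Processes

If $|X(s)-X(t)|\le M\rho(s,t)$, then (1.2) holds with $\psi(\varepsilon,a)=P(\varepsilon M>a)$. But one now knows more, because the same variable controls all the balls. The exact condition becomes a boundedness condition.

Let $M_0\ge0$ be a finite random variable, and put $Q(v)=\inf\{a\ge0:P(M_0>a)\le v\}$. For a discrete probability measure $\mu$ let
$$\varepsilon_k(t)=\inf\{\varepsilon>0:h_\mu(t,\varepsilon)\le2^k\},\qquad y_k^n(t)=\min\{1,\ n^{-1/2}\varepsilon_k(t)Q(2^k/n)\},$$
and define
$$V_n=\inf_\mu\sup_t\sum_{k\ge0}2^ky_k^n(t).$$
The terms with $2^k\ge n$ vanish, so each $V_n$ is finite.

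**6.1. Theorem.** *Let $(T,\rho)$ be a compact metric space. The following are equivalent.*

(a) *$\sup_nV_n<\infty$.*

(b) *The CLT in $C(T)$ holds for every centered pregaussian process $X$ such that $u^2P(\|X\|>u)\to0$ and*
$$|X(s)-X(t)|\le M\rho(s,t)\qquad(s,t\in T)$$
*for some random variable $M$ with $P(M>a)\le P(M_0>a)$ for all $a$.*

*Proof.* (a)⇒(b). Let $V>\max\{1,\sup_nV_n\}$. We use Proposition 3.1 with $f_t=X(t)/\sqrt n$ and $G=G_X$. Fix integers $b,\Lambda\ge1$ and put $n'=4^bn$. Choose $\mu$ such that $\sum_k2^ky_k^{n'}(t)\le V$ for all $t$.

Given $t$ and $j>q$, let $k(j)$ be the first $k$ with $y_k^{n'}(t)<2^{-j-b-3}$. If $k(j)=k\ge1$, then $2^{-j}\le2^{b+3}y^{n'}_{k-1}(t)$. Therefore
$$\sum_{j>q}2^{k(j)-j}\le1+2^{b+5}V\le2^{b+6}V.\tag{6.1}$$
For $k=k(j)$ we can choose $\varepsilon>\varepsilon_k(t)$ such that $z:=2^{-j-2}\sqrt n/\varepsilon\ge Q(2^k/n')$. Let $M_i$ be the value of $M$ at the $i$th observation. Split $I_j(t)$ into the set $I_j'$ of indices with $M_i>z$ and its complement $I_j''$.

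Daniels' (1945) inequality says that, with probability at least $1-2^{-b/2}$,
$$\#\{i:M_i>z\}\le2^{b/2}nP(M>z)\qquad\text{for all }z.$$
On this event $|I_j'|\le2^{-3b/2}2^{k(j)}$.

For $I_j''$, apply Lemma 2.3 to the sets
$$E(s,g,j,\varepsilon)=\{|f_s-f_g|>3\cdot2^{-j-2},\ M\le2^{-j-2}\sqrt n/\varepsilon\}.$$
When $s\in B(t,\varepsilon)$ and $g=\pi_jt$, this set contains the observations indexed by $I_j''$. It is contained in $\{|f_t-f_g|>2^{-j-1}\}$, so its $\nu$-measure is at most $4K_j(t)$. Taking $J=\{j\}$ and $\theta_j=\Lambda$, we find that either $|I_j''|<4e^{\Lambda+1}K_j(t)$ or $\Lambda|I_j''|\le4\cdot2^{k(j)}$.

By (6.1), with probability at least $1-2^{-b/2}-4e^{-q}$,
$$\sup_t\sum_{j>q}2^{-j}|I_j(t)|\le2^{b+6}V\big(2^{-3b/2}+4/\Lambda\big)+4e^{\Lambda+1}\beta_q.$$
Choose $b$ large, then $\Lambda$, then $q$. Proposition 3.1 gives (2.1), and Theorem 2.2 gives the CLT as in Theorem 4.1.

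(b)⇒(a). Put $m^n(\varepsilon,a)=nP(\varepsilon M_0>a\sqrt n)$. We first show that
$$W_\Lambda(\rho,e^{-\Lambda}m^n)\ge2^{-\Lambda-3}e^{-\Lambda}V_n.\tag{6.2}$$
Fix $\mu$ and $t$. For each $k$ with $y_k:=y_k^n(t)>0$, define $j(k)$ by
$$2^{-\Lambda-2}y_k<2^{-j(k)}\le2^{-\Lambda-1}y_k.$$
Let $N_j=e^{-\Lambda}\max\{2^k:j(k)=j\}$, with $\max\emptyset=0$. This profile has weight at least $2^{-\Lambda-3}e^{-\Lambda}\sum_k2^ky_k$.

Consider a term $N_j=e^{-\Lambda}2^k$ and a radius $\varepsilon$. If $\varepsilon\ge\varepsilon_k(t)$, then $m^n(2\varepsilon,2^{-j})>2^k$, and the term contributes nothing to (1.3) for $e^{-\Lambda}m^n$. If $\varepsilon<\varepsilon_k(t)$, then $2^k<h_\mu(t,\varepsilon)$, and the term contributes at most $\Lambda e^{-\Lambda}2^k$. The total is at most $2\Lambda e^{-\Lambda}h_\mu(t,\varepsilon)\le h_\mu(t,\varepsilon)$. So the profile is admissible, and (6.2) follows.

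If (a) fails, then for every $\Lambda$ the left side of (6.2) exceeds $1$ for infinitely many $n$. Repeat the proof of Theorem 5.1 with $c=1$, using the variables of Proposition 5.2(iv). This time couple them so that the constants $\operatorname{Lip}(Y_r)$ are nonincreasing functions of one uniform variable.

We have $\operatorname{Lip}(Z_r)\le2\operatorname{Lip}(Y_r)$, because $v\ln(v'/v)\le v'-v$ for $0<v\le v'$. Since the supports are disjoint, $\operatorname{Lip}(X)\le4\sup_r\operatorname{Lip}(Y_r)$. Thus $X/(4C_0)$ satisfies the hypotheses of (b) and fails the CLT. □

**6.2. Corollary.** *Let $(T,\rho)$ be a compact metric space. Consider the centered pregaussian processes with $|X(s)-X(t)|\le M\rho(s,t)$.*

(i) *All those with $M$ in weak $L_2$ satisfy the CLT if and only if, for some Borel probability measure $\mu$,*
$$\sup_t\int_0^\infty\big[\ln(1/\mu(B(t,\varepsilon)))\big]^{1/2}d\varepsilon<\infty.$$

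(ii) *Let $2<p\le\infty$. All those with $M\in L_p$ satisfy the CLT if and only if*
$$\sup_{0<\varepsilon\le1}\varepsilon^2\ln\mathcal N(\varepsilon)<\infty.$$

(iii) *All those with $M\in L_2$ satisfy the CLT if, for some discrete probability measure $\mu$,*
$$\sup_t\int_0^\infty\varepsilon\ln(1/\mu(B(t,\varepsilon)))\,d\varepsilon<\infty.$$

*Proof.* In all three cases the tail condition on $\|X\|$ is automatic. Indeed, $\|X\|$ is at most $\varepsilon M$ plus the maximum of $|X|$ over a finite $\varepsilon$-net, and $\varepsilon$ is arbitrary.

(i) By scaling, we may take $Q(v)=v^{-1/2}$ for $v<1$. Then
$$V_n=\inf_\mu\sup_t\sum_{2^k<n}\min\{2^k,\ 2^{k/2}\varepsilon_k(t)\}.$$
The sum $\sum_k2^{k/2}\varepsilon_k(t)$ is comparable to the integral in (i), up to an additive multiple of $\operatorname{diam}T$. By Lemma 2.1 of AGOZ, a measure as in (i) may be taken discrete. This proves sufficiency.

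Conversely, suppose that $V_n$ is bounded. Take a weak limit $\mu$ of nearly optimal measures $\mu_n$ along a subsequence. Since balls are closed, $\varepsilon_k(t)$ for $\mu$ is at most the lower limit of its values for $\mu_n$. Fatou's lemma bounds $\sum_k\min\{2^k,2^{k/2}\varepsilon_k(t)\}$ uniformly in $t$. As $\varepsilon_k(t)\le\operatorname{diam}T$, the integral is bounded.

(ii) Under the entropy condition, the measure of Example 4.5 has $\varepsilon_k(t)\le C2^{-k/2}$. With $M_0=M$ we have $Q(v)\le Cv^{-1/p}$, and so
$$V_n\le C'\sum_{2^k<n}(2^k/n)^{1/2-1/p}\le C''.$$
Conversely, take $M_0=1$ and suppose that $\sup_nV_n<V$. For $2^k>V$, the choice $n=2^{k+1}$ yields a measure giving mass at least $e^{-2^k}$ to every ball of radius $2V2^{-k/2}$. Hence $\ln\mathcal N(4V2^{-k/2})\le2^k$.

(iii) With $M_0=M$, we have
$$\sum_k(2^k/n)Q(2^k/n)^2\le2EM^2,\qquad\sum_k2^k\varepsilon_k(t)^2\le4\int_0^{\operatorname{diam}T}\varepsilon\,h_\mu(t,\varepsilon)\,d\varepsilon.$$
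The Cauchy–Schwarz inequality bounds $V_n$. □

**6.3. Remark.** Part (i) removes from Corollary 4.5 of AGOZ the requirement that the majorizing measure integral vanish uniformly near $\varepsilon=0$, and shows that nothing further can be removed. In the theorem of Jain and Marcus, pregaussianness follows from the hypothesis $\int_0[\ln\mathcal N(\varepsilon)]^{1/2}d\varepsilon<\infty$. Here it is assumed; it is in any case necessary for the CLT. We do not claim that the condition in (iii) is necessary. For a given tail bound on $M$, the exact criterion is Theorem 6.1(a).
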